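# Maxmin or Maxmax: How Estimation Bias Sets the Worst-Case Rates of Tabular Q-learning Ensembles

Claude

*Autonomous unpublished manuscript*

## Abstract

Maxmin Q-learning and related methods steer estimation bias by combining $N$ action-value estimates. Their theory describes the bias of one target, but not its effect on learning. We determine this effect in tabular episodic problems, for every combination rule that is monotone and commutes with shifts and rescalings. In this paper, we 1) show that worst-case performance depends on the rule through one number, the probability $p$ that it underestimates under Gaussian errors; 2) find the best worst-case regret of greedy online learning as a function of $p$; 3) find the best worst-case loss of one-pass offline learning as a function of $1-p$; and 4) deduce that logarithmically many estimators improve a cube-root rate to a square-root rate, using their maximum online and their minimum offline. No rule obtains both improvements, and the zero-bias choice of $N$ for Maxmin Q-learning obtains neither. Our upper and lower bounds match up to powers of $N$ and logarithms. The lower bounds assume a common initial value, nonincreasing step-sizes that decay no faster than $1/n$, a horizon exceeding a power of $N$ and the logarithms, and polynomially large sample size and coverage parameters.

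## 1 Introduction

The Q-learning target is a maximum of noisy estimates, and so tends to be too high (Thrun & Schwartz, 1993). Remedies include a second estimator (van Hasselt, 2010), an average of estimators (Anschel et al., 2017), and their minimum. The last is Maxmin Q-learning, due to Lan et al. (2020). They showed that its bias moves from positive to negative as the ensemble grows, and placed it in a convergent family called Generalized Q-learning. Later work refined this control of the bias (Chen et al., 2021; Wang et al., 2021).

Lan et al. also asked how bias interacts with performance, and showed experimentally that either sign can help. That question decides how the control should be used: which bias should one aim for, and what is gained by reaching it?

Existing guarantees concern individual algorithms. Li et al. (2024) proved that overestimation costs synchronous Q-learning a factor of the horizon. Even-Dar & Mansour (2001) studied greedy Q-learning with large initial values. Singh et al. (2026) obtained a regret exponent near $9/10$ for Q-learning with random exploration in discounted problems. Square-root regret is available through bonuses (Jin et al., 2018; Zhang et al., 2020) or ensembles with random learning rates (Tiapkin et al., 2023; Wang et al., 2025). Closest to our upper bounds, Cassel et al. (2025) obtained optimism in bandits by splitting the data and taking the most favourable batch mean. Cassel & Rosenberg (2026) extended this idea to minimax optimal model-based learning. Offline, Shi et al. (2022) analysed Q-learning with explicit penalties, and An et al. (2021) found the minimum of a large ensemble effective in practice.

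In this paper, we give matching bounds for a whole family of rules, under the conditions in Section 4. Let $p$ be the probability that the rule returns a negative number when given independent standard Gaussians. Showing only $p$ and the amount of data $K$, the best worst-case errors are

$$
\underbrace{K^{-1/2}+p^{2/3}K^{-1/3}}_{\text{online regret per episode}}
\qquad\text{and}\qquad
\underbrace{K^{-1/2}+(1-p)^{2/3}K^{-1/3}}_{\text{offline loss}} .
$$

Theorems 1 and 2 also give the exact dependence on the horizon, the size of the problem and the coverage of the data. In particular, Maxmin Q-learning has a strictly better rate than Q-learning offline, but only when it is pushed well past zero bias.

## 2 Problem Setting

We consider an episodic Markov Decision Process (MDP) with $H\ge3$ layers of states and at most $D\ge H$ state-action pairs. An action in layer $h$ produces a random reward $r\ge0$ and a next state $s'$, which is in layer $h+1$ or terminal. The total reward of every trajectory, from any state, is at most 1. We write $V^*,Q^*$ for the optimal values and $\pi^*$ for a deterministic optimal policy. Terminal states have value 0, and ties go to the first action in a fixed order.

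An *ensemble rule* is a function $g:\mathbb R^N\to\mathbb R$ that is nondecreasing in each coordinate and satisfies $g(cx+t\mathbf 1)=cg(x)+t$ for $c\ge0$ and $t\in\mathbb R$. Such a function is 1-Lipschitz in the maximum norm. Hence the state value

$$V(s)=\max_a g\big(Q^1(s,a),\dots,Q^N(s,a)\big)$$

satisfies the conditions of Generalized Q-learning (Lan et al., 2020, Assumption 1). The *underestimation probability* of $g$ is

$$p=\Pr\big(g(Z)<0\big),\qquad Z\sim\mathcal N(0,I_N).$$

Q-learning ($N=1$) and Ensemble Q-learning (the mean) have $p=1/2$. Maxmin Q-learning (the minimum) has $p=1-2^{-N}$. The maximum, which we call *Maxmax Q-learning*, has $p=2^{-N}$. Every rule lies between these last two. Quantiles, trimmed means and their mixtures are further examples.

## 3 Understanding Which Errors Persist

This section is a heuristic guide to the results. Suppose the step-size is about $\eta$ when the initial values are forgotten. Forgetting then takes about $1/\eta$ samples, and leaves estimates with noise of order $\sqrt\eta$.

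Online, an overestimated action is played and so corrected. An underestimated action is dropped and keeps its error, which is the hot stove effect of Denrell & March (2001). This happens with probability about $p$ and costs $\sqrt\eta$ in each later episode. Also, a reward of probability $\eta$ may be missed by all estimators, whatever the rule. The regret should therefore be

$$1/\eta+pK\sqrt\eta+K\eta,$$

whose minimum has order $\sqrt K+(pK)^{2/3}$. Offline, the lasting error is an overestimate of a poorly sampled bad action, so $1-p$ replaces $p$.

Turning this into a theorem requires handling errors that pass through $H$ nonlinear backups, and Gaussian approximations of events with probability as small as $2^{-N}$.

## 4 The Rates of Q-learning Ensembles

We study the algorithm of Lan et al. with $g$ in place of the minimum, a common initial value, and no replay.

> **Algorithm 1.** Set every $Q^i(s,a)$ to $B$. On receiving the $n$-th transition $(s,a,r,s')$ of the pair $(s,a)$, draw $I$ uniformly from $\{1,\dots,N\}$ and set
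> $$Q^I(s,a)\leftarrow(1-\alpha_n)Q^I(s,a)+\alpha_n\big(r+V(s')\big).$$

A *tuning* consists of $B\in[0,K]$ and step-sizes $\alpha_n\in[0,1]$, with $\alpha_n$ nonincreasing and $n\alpha_n$ nondecreasing. This includes all schedules $c/(n+n_0)^\omega$ with $n_0\ge0$ and $0\le\omega\le1$. The tuning may depend on $g$, $K$ and the parameters of the problem class.

**Online learning.** The agent plays $K$ episodes, always taking an action that attains $V(s)$. As in Jin et al. (2018), an adversary picks the start states. It may pick any state and may use the past. The regret is the expected sum, over episodes, of the optimal value of the start state minus the return. Let $\mathrm{Reg}(g)$ be the infimum over tunings of the worst-case regret.

**Offline learning.** The agent processes $K$ transitions whose pairs are drawn independently from a distribution $\nu$. It keeps the record $R(s,a)$, the largest value that $g(Q(s,a))$ has taken, and returns the policy $\hat\pi$ that is greedy for $R$. This plays the role of the monotone value update of Shi et al. (2022). There is a fixed start state $s_1$ in layer 1, and the loss is $\mathbb E[V^*(s_1)-V^{\hat\pi}(s_1)]$. Only the optimal policy must be covered: if $d^*(s)$ is the probability that $\pi^*$ visits $s$, we require

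$$\sum_s \frac{d^*(s)}{\nu(s,\pi^*(s))}\le\Lambda .$$

Let $\mathrm{Loss}(g)$ be the infimum over tunings of the worst-case loss.

Put $L=N+\ln(DK)$. We write $u\lesssim v$ if $u\le L^Cv$ for an absolute constant $C$, and $u\asymp v$ if both directions hold. The following assumption is needed only for lower bounds.

**Assumption 1 (Long horizon and enough data).** $H\ge L^{C_0}$ for a sufficiently large absolute constant $C_0$, $D\ge2H$ and $K\ge D^{20}$. In the offline setting, also $\Lambda\ge4H^2$.

**Theorem 1 (Online).** *For any ensemble rule, let $\kappa=\min\{1,pHD\}+\sqrt H\min\{1,pH\}$. Then*

$$\mathrm{Reg}(g)\lesssim\sqrt{HDK}+(\kappa^2DK^2)^{1/3}.$$

*Under Assumption 1, the reverse inequality also holds.*

**Theorem 2 (Offline).** *For any ensemble rule, let $x=(1-p)HD$ and $\kappa=\min\{x,\sqrt x,\sqrt H\}$. Then*

$$\mathrm{Loss}(g)\lesssim\min\Big\{1,\ \sqrt{H\Lambda/K}+(\kappa^2\Lambda/K)^{1/3}\Big\}.$$

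*Under Assumption 1, the reverse inequality also holds.*

One schedule attains both bounds. Set $\Lambda=D$ in the online case. If $K<9N^2H\Lambda$, the upper bounds are trivial. Otherwise take $B=1$ online, $B=0$ offline, and

$$\alpha_n=\frac{N}{1/b+n/(H+1)},\qquad b=\min\Big\{\sqrt{\frac{\Lambda}{HK}},\ \Big(\frac{\Lambda}{\kappa K}\Big)^{2/3}\Big\}.\tag{1}$$

The upper bounds are proved in Appendix A and the lower bounds in Appendix B. Substituting values of $p$ gives the following.

**Corollary 1.** *Let Assumption 1 hold, and let $K\ge H\Lambda$.*

*(i) Every rule with $p\ge1/2$ has $\mathrm{Reg}\asymp(HDK^2)^{1/3}$. Every rule with $p\le1/2$ has $\mathrm{Loss}\asymp(H\Lambda/K)^{1/3}$.*

*(ii) Maxmin Q-learning with $2^N\le6D$ has both of the rates in (i).*

*(iii) If $2^N\ge HD$, then*

$$\mathrm{Reg}(\max)\asymp\sqrt{HDK}+\Big(\frac{H^2D^3K^2}{4^N}\Big)^{1/3},\qquad \mathrm{Loss}(\min)\asymp\sqrt{\frac{H\Lambda}K}+\Big(\frac{H^2D^2\Lambda}{4^NK}\Big)^{1/3},$$

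*and no rule with $N$ estimators has a better order. The square-root terms dominate exactly when $N\ge\frac14\log_2(HD^3K)$ and $N\ge\log_2D+\frac14\log_2(HK/\Lambda)$, respectively.*

Part (ii) covers the zero-bias ensemble size. With $M$ actions, the bias computed by Lan et al. vanishes when $\prod_{j\le M}(1+\frac1{jN})^{-1}=\frac12$. This product is at least $e^{-(1+\ln M)/N}$, so the bias has changed sign by $N=\lceil\log_2(eM)\rceil$, where $2^N\le6D$. Removing the bias thus leaves both worst-case rates equal to those of Q-learning.

The mean bias does not even rank rules correctly. The maximum of three of the estimators has $\mathbb Eg(Z)\approx0.85$ and $p=1/8$. The upper quartile of a large ensemble has the smaller mean $\mathbb Eg(Z)\approx0.67$, but $p\le e^{-N/8}$. Only the second can reach square-root regret.

In the usual scaling, with rewards in $[0,1]$ at each step and $D=HSA$, Maxmax Q-learning with $N=\lceil\frac14\log_2(HD^3K)\rceil$ has expected regret $\tilde O(\sqrt{H^4SAK})$ for every $K$. The bonus-free model-free bounds of Tiapkin et al. (2023) and Wang et al. (2025) are $\tilde O(\sqrt{H^5SAK})$. The minimax rate $\sqrt{H^3SAK}$ is attained by algorithms outside our family (Zhang et al., 2020; Cassel & Rosenberg, 2026). Theorem 1 shows that no ensemble rule attains it in Algorithm 1.

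The lower bounds are not caused by the adversary or the record policy. For the classical rules, random exploration does not remove the cube-root rate either.

**Proposition 1.** *Under Assumption 1, the following hold for every tuning.*

*(i) With a fixed start state, the worst-case regret is $\gtrsim\sqrt{DK}+(p^2DK^2)^{1/3}$.*

*(ii) If $\hat\pi$ is greedy for the final estimates, the worst-case loss is $\gtrsim\min\{1,\sqrt{\Lambda/K}+((1-p)^2\Lambda/K)^{1/3}\}$.*

*(iii) Suppose $g(z)+g(-z)\le0$ for all $z$, as for Q-learning, Ensemble Q-learning and Maxmin Q-learning. Then $\epsilon$-greedy behaviour, with any deterministic per-episode schedule of $\epsilon$, has worst-case regret $\Omega(K^{2/3})$.*

## 5 Conclusion

For tabular Q-learning ensembles, the worst-case effect of estimation bias is governed by how often the estimate errs in the harmful direction. That direction is down when the agent collects its own data and up when it does not. Making such errors polynomially rare takes logarithmically many estimators and improves the rate. Our results do not cover replay, function approximation, data-dependent step-sizes, or rules that use past iterates.

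## A The Proof of the Upper Bounds

Throughout, $C$ and $c$ are positive absolute constants, and $\delta=e^{-20L}$. For each pair we draw in advance an i.i.d. *stack* $(r_j,s_j',I_j)_{j\ge1}$, whose $j$-th element is used in the $j$-th update. For fixed indices $I_j$, the updated vector is monotone in the initial vector and in the targets. The reflection $\check g(z)=-g(-z)$ is an ensemble rule with underestimation probability $1-p$, since $\Pr(g(Z)=0)=0$.

Write

$$\beta_n=\alpha_n/N,\qquad\beta_n^0=\prod_{l\le n}(1-\beta_l),\qquad\beta_n^j=\beta_j\prod_{j<l\le n}(1-\beta_l),$$

so that $\sum_{j=0}^n\beta_n^j=1$.

When $K\ge9N^2H\Lambda$, schedule (1) satisfies $\Lambda/K\le b\le1/(3NH)$. It has the form $\beta_n=(H+1)/(n+n_0)$, a shift of the schedule of Jin et al. (2018). Backward induction on finite sums gives $\sum_{n\ge j}\prod_{j<l\le n}(1-\beta_l)\le(j+n_0)/H$. Therefore

$$\sum_{n\ge j}\beta_n^j\le1+\frac1H\quad(j\ge1),\qquad\sum_{n\ge0}\beta_n^0\le\frac2b,\qquad\sum_{n\le K}\beta_n\le2HL.\tag{2}$$

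### A.1 One Pair with Independent Targets

We use the following theorem of Zaitsev (1987). Let $S$ be a sum of independent centred vectors in $\mathbb R^N$, each of Euclidean norm at most $\tau$. Let $S'$ be centred Gaussian with the same covariance. For each Borel set $A$, with $\lambda$-neighbourhood $A^\lambda$,

$$\Pr(S\in A)\le\Pr(S'\in A^\lambda)+CN^{5/2}\exp\big(-\lambda/(CN^{5/2}\tau)\big),$$

and the same holds with $S$ and $S'$ exchanged.

A *test process* $Y_n\in\mathbb R^N$ follows the update of Algorithm 1 with i.i.d. targets $X_j\in[0,1]$ of mean $\mu$ and variance $\sigma^2$. Unless stated otherwise, $Y_0=\mu\mathbf 1$. With $\mathbf e_i$ the unit vectors, define

$$S_n=\sum_{j=1}^n\beta_n^jN(X_j-\mu)\mathbf e_{I_j},\qquad v_n^2=N\sigma^2\sum_{j=1}^n(\beta_n^j)^2 .$$

The covariance of $S_n$ is $v_n^2I_N$.

**Lemma 1.** *Consider any step-sizes with $\beta_j\le b$ for all $j$, and let $\lambda=CL^5b$ with $C$ large enough.*

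*(i) With probability at least $1-\delta$, for all $n\le K$, we have $\|Y_n-\mu\mathbf 1-S_n\|_\infty\le\lambda$ and $\|S_n\|_\infty\le CL\sigma\sqrt b+\lambda$.*

*(ii) If $v_n>0$ and $|t|\le v_n/N$, then $\Pr(g(S_n)<t-\lambda)\le5p$ and $\Pr(g(S_n)<t+\lambda)\ge p/7$.*

**Proof.** (i) The error $E_n=Y_n-\mu\mathbf 1$ satisfies

$$E_n^i=S_n^i-\sum_{j=1}^n\beta_n^j\,(N1\{I_j=i\}-1)E_{j-1}^i .$$

Both terms are weighted sums of martingale differences bounded by $N$, and $\sum_{j\ge1}(\beta_n^j)^2\le b$. Azuma's inequality gives $|E_n^i|\le CN\sqrt{bL}$ for all $i$ and $n\le K$, except with probability $\delta/3$. Truncate $E_{j-1}^i$ at this level and apply Azuma's inequality again. This bounds the second term by $CN^2bL$. Bernstein's inequality bounds $S_n$.

(ii) Let $|u|\le1/N$ and $p_u=\Pr(g(Z)<u)$. The likelihood ratio between $Z-u\mathbf 1$ and $Z$, in either direction, has $(N+1)$-norm $e^{N^2u^2/2}\le\sqrt e$. Hölder's inequality gives $p_u\le\sqrt e\,p^{N/(N+1)}$ and $p\le\sqrt e\,p_u^{N/(N+1)}$. Since $p\ge2^{-N}$, we get $p/6\le p_u\le4p$. Now apply Zaitsev's theorem with $\tau=Nb$. Its error term is at most $\delta\le p/42$, and $g$ is 1-Lipschitz. ∎

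**Lemma 2.** *Under schedule (1), $\Pr(\min_{n\le K}g(Y_n)<\mu-3\lambda)\le CL^4pH$.*

**Proof.** We may assume $\sigma>0$. The sequence $t_n=(v_n/\beta_n^0)^2$ is increasing. By (2) and $b\ge1/K$, both $\ln(1/\beta_K^0)$ and $\ln(t_K/t_1)$ are at most $CHL$. So $\{1,\dots,K\}$ splits into at most $CN^3HL$ intervals, on each of which $\beta_n^0$ varies by a factor at most 2 and $t_n$ by a factor at most $1+1/(4N^3)$.

Let $T$ be the first time that $g(S_T)<-2\lambda$. Suppose $T$ lies in the interval with last point $n$, and write $S_n=(\beta_n^0/\beta_T^0)S_T+S'$. Given the past at $T$,

$$\mathbb E\|S'\|_2^2=N(\beta_n^0)^2(t_n-t_T)\le v_n^2/(4N^2).$$

With conditional probability at least $3/4$, we thus have $g(S_n)<v_n/N-\lambda$. By Lemma 1(ii), $T$ lies in this interval with probability at most $7p$. Sum over the intervals and use Lemma 1(i). ∎

### A.2 The Total Disagreement of the Ensemble

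We treat the two settings together. Online, let $\omega(s,a)=1$. Offline, let $\omega(s,a)=d^*(s)1\{a=\pi^*(s)\}/\nu(s,a)$, with $0/0=0$. In both cases $\sum\omega\le\Lambda$. For a quantity $f$ attached to each update, define

$$\langle f\rangle=\mathbb E\sum_{\text{updates}}\omega(s,a)f,$$

and let $\langle f\rangle_h$ be the part from layer $h$. Estimates are read just before the update. Then $\langle1\rangle\le HK$ and, by (2), $\langle\beta\rangle\le2HL\Lambda$.

If $F\in[0,F_{\max}]$ is a function of a state and its current value $V$, then

$$\langle F(s')-F(s)\rangle\le F_{\max}K.\tag{3}$$

Online, the sum telescopes within each episode. Offline, the conditional expectation of each term is the expectation of a telescoping sum along $\pi^*$.

Fix a pair, with $\tau$ updates in total, targets $y_n$ and ensemble $Q_n\in\mathbb R^N$. Define $\bar Q_0=B$ and

$$\zeta_n=y_n-\bar Q_{n-1},\qquad\bar Q_n=\bar Q_{n-1}+\beta_n\zeta_n,\qquad W_n=Q_n-\bar Q_n\mathbf 1 .$$

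Also let $\xi_n=r_n+V^*(s_n')-Q^*(s,a)$ and $\bar\xi_n=\sum_{j=1}^n\beta_n^j\xi_j$. With $\phi=V-V^*$ read at the time of each update,

$$\bar Q_n-Q^*=\beta_n^0(B-Q^*)+\sum_{j=1}^n\beta_n^j\phi(s_j')+\bar\xi_n .\tag{4}$$

By induction, estimates and targets at $s$ lie between 0 and $B$ plus the largest total reward from $s$. In particular they lie in $[0,2]$.

**Lemma 3.** *Under schedule (1), $\langle\|W\|_2+|\bar\xi|\rangle\lesssim\sqrt{H\Lambda K}$.*

**Proof.** We have

$$W_n^i=(1-\beta_n)W_{n-1}^i+\beta_n(N1\{I_n=i\}-1)(\zeta_n-W_{n-1}^i).$$

Let $w_n=\|W_n\|_2^2$. Averaging over $I_n$ and using $\beta_n\le1/(3N)$ gives

$$\mathbb E_{I_n}w_n\le(1-\beta_n)w_{n-1}+2N^2\beta_n^2\zeta_n^2 .$$

Divide by $\beta_n^2$ and sum over $n\le\tau$, noting that $\{n\le\tau\}$ is decided before the $n$-th draw. Since $w_0=0$ and $\beta_n^{-2}-\beta_{n-1}^{-2}\le1/(2\beta_n)$, summation by parts gives

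$$\sum_{n\le\tau}\frac{w_{n-1}-w_n}{\beta_n^2}\le\frac12\sum_{n\le\tau}\frac{w_{n-1}}{\beta_n}.$$

Hence $\langle\|W\|_2^2/\beta\rangle\le4N^2\langle\zeta^2\rangle$. The same argument gives $\langle\bar\xi^2/\beta\rangle\le2\langle\xi^2\rangle$.

We bound the right sides by a total variance argument, in the spirit of Azar et al. (2013). Given $(s,a)$,

$$\mathbb E\xi^2=\mathbb E(1-r-V^*(s'))^2-(1-Q^*(s,a))^2\le\mathbb E(1-V^*(s'))^2-(1-V^*(s))^2 .$$

So $\langle\xi^2\rangle\le K$ by (3). Next, for $u(z)=(2-z)^2$ we have the identity

$$(1-\beta_n)\zeta_n^2=u(y_n)-u(\bar Q_{n-1})+\frac{u(\bar Q_{n-1})-u(\bar Q_n)}{\beta_n}.$$

The last terms sum to at most $4/\beta_\tau\le4/b+4\tau/H$. Also $u(y_n)\le u(V(s'))$. Since $V(s)\ge\bar Q-\|W\|_2$, we have $u(\bar Q)\ge u(V(s))-4\|W\|_2$. Writing $X=\langle\|W\|_2\rangle$, inequality (3) and $\Lambda/b\le K$ give $\langle\zeta^2\rangle\le18K+6X$.

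By the Cauchy–Schwarz inequality,

$$X^2\le8N^2HL\Lambda(18K+6X),\qquad\langle|\bar\xi|\rangle^2\le4HL\Lambda K.$$

The lemma follows because $H\Lambda\le K$. ∎

### A.3 The Upper Bound in Theorem 1

*A lower envelope.* Define $U=0$ at terminal states and work backwards through the layers. At $s$, run the test process on the stack of $(s,\pi^*(s))$ with targets $X_j=r_j+U(s_j')$. Given the deeper stacks these are i.i.d., with mean $\mu(s)$ and variance $\sigma^2(s)$. Set

$$U(s)=\min_{0\le n\le K}g(Y_n),\qquad f(s)=\mu(s)-U(s).$$

Induction gives $0\le U\le\mu\le V^*\le1$. Since $B=1$, monotonicity gives $V\ge U$ at all times. Thus $\phi\ge-\bar u$, where $\bar u=\max_s(V^*-U)(s)\le1$.

Let $d_s(z)$ be the probability that $\pi^*$ visits $z$ when started at $s$. Then $(V^*-U)(s)=\sum_zd_s(z)f(z)$. For the successor $z'$ of $z$ we have

$$\sigma^2(z)\le\mathbb E(1-U(z'))^2-(1-U(z))^2+2f(z).$$

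Summing along $\pi^*$ gives $\sum_zd_s(z)\sigma^2(z)\le3$, and so $\sum_zd_s(z)\sigma(z)\le\sqrt{3H}$.

Call $z$ *bad* if $f(z)>3\lambda$. Reveal the stacks one state at a time, from the last layer to the first. When $z$ is reached, $\sigma(z)$ is known. By Lemma 2, $z$ is bad with conditional probability at most $q_0=\min\{1,CL^4pH\}$. The martingale Chernoff bound shows that, except with probability $\delta$,

$$\sum_zd_s(z)\sigma(z)1\{z\text{ bad}\}\le2q_0\sqrt{3H}+20L .$$

The left side is zero unless some state is bad, which has probability at most $\min\{1,Dq_0\}$. By Lemma 1(i), $f\le3\lambda+CL\sigma\sqrt b\,1\{\text{bad}\}$ at all states, except with probability $D\delta$. A union bound over $s$ now gives

$$\mathbb E\bar u\lesssim Hb+\kappa\sqrt b .\tag{5}$$

*The regret.* The regret equals $\langle\mathrm{gap}\rangle$, where $\mathrm{gap}=V^*(s)-Q^*(s,a)$. Actions are greedy, so at the $n$-th update of a pair,

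$$\phi(s)+\mathrm{gap}\le\bar Q_{n-1}-Q^*+\|W_{n-1}\|_2 .$$

Insert (4) and sum over $n\le\tau$. The coefficient of $\phi(s_j')$ is $c_j=\sum_{j\le n<\tau}\beta_n^j$. By (2), $c_j\le1+1/H$ and $\sum_{j\le\tau}c_j\ge\tau-2/b$. As $\phi\ge-\bar u$,

$$\sum_{j\le\tau}c_j\phi(s_j')\le\Big(1+\frac1H\Big)\sum_{j\le\tau}\phi(s_j')+\bar u\Big(\frac\tau H+\frac2b\Big).$$

If layer $h$ has $D_h$ pairs, we obtain

$$\langle\phi(s)+\mathrm{gap}\rangle_h\le\Big(1+\frac1H\Big)\langle\phi(s')\rangle_h+\langle\|W\|_2+|\bar\xi|\rangle_h+\frac{4D_h}b+\frac KH\mathbb E\bar u .$$

If $K_h$ episodes start in layer $h$, then $\langle\phi(s)\rangle_h\ge\langle\phi(s')\rangle_{h-1}-\mathbb E[\bar uK_h]$. Multiply by $(1+1/H)^{h-1}\in[1,e]$ and sum over $h$. The $\phi$ terms cancel, and Lemma 3 and (5) give

$$\langle\mathrm{gap}\rangle\lesssim\sqrt{HDK}+D/b+KHb+\kappa K\sqrt b .$$

The value of $b$ in (1) gives the claim. ∎

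### A.4 The Upper Bound in Theorem 2

Let $R(s)=\max_aR(s,a)$. We bound $V^*-R$ and $R-V^{\hat\pi}$ at $s_1$ separately.

*Underestimation.* Let $\psi=(V^*-V)^+$. At the $n$-th update of $(s,\pi^*(s))$, equation (4) gives

$$\psi(s)\le\beta_{n-1}^0+\sum_{j=1}^{n-1}\beta_{n-1}^j\psi(s_j')+|\bar\xi_{n-1}|+\|W_{n-1}\|_2 .$$

The definition of $\omega$ gives $\langle\psi(s')\rangle_h=\langle\psi(s)\rangle_{h+1}$. Sum over $n$ using (2), unroll over the layers, and apply Lemma 3. Since $R(s_1)\ge V(s_1)$ at all times,

$$K\,\mathbb E[V^*(s_1)-R(s_1)]\le\langle\psi(s)\rangle_1\lesssim\Lambda/b+\sqrt{H\Lambda K}.\tag{6}$$

*Overestimation.* Fix $(s,a)$. Condition on the sequence of sampled pairs and on the stacks of the deeper layers. This fixes $R$ on the next layer and leaves the stack of $(s,a)$ i.i.d.

Run the test process with targets $X_j=r_j+R(s_j')\in[0,1]$, and put $f(s,a)=\max_{0\le n\le K}g(Y_n)-\mu(s,a)$. Since $B=0$, monotonicity gives $R(s,a)\le\mu(s,a)+f(s,a)$. Let $T$ be the number of pairs with $f>3\lambda$. Lemma 2, applied to $\check g$ and the targets $1-X_j$, gives $\mathbb ET\lesssim x$.

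Now fix the data, and let $z$ be the expected sum of $f$ along a fresh trajectory of $\hat\pi$. Then $R(s_1)-V^{\hat\pi}(s_1)\le z$. For $a=\hat\pi(s)$,

$$\sigma^2(s,a)=\mathbb EX^2-\mu^2\le\mathbb E[R(s')^2+2r]-R(s)^2+2f(s,a).$$

So the expected sum of $\sigma^2$ along $\hat\pi$ is at most $2+2z$. Except with probability $D\delta$, Lemma 1(i) and the Cauchy–Schwarz inequality give

$$z\le3H\lambda+CL\sqrt{b\min\{H,T\}(2+2z)} .$$

As $Hb\le1$, this implies first $z\lesssim1$ and then $z\lesssim Hb+\sqrt{b\min\{H,T\}}$. Because $T$ is an integer,

$$\mathbb E\sqrt{\min\{H,T\}}\le\min\{\mathbb ET,\sqrt{\mathbb ET},\sqrt H\}\lesssim\kappa.$$

Together with (6), the loss is $\lesssim\sqrt{H\Lambda/K}+\Lambda/(bK)+Hb+\kappa\sqrt b$. The value of $b$ in (1) gives the claim. ∎

## B The Proof of the Lower Bounds

Fix a tuning and let Assumption 1 hold. Then $L\ge\ln H$ is large, and each fixed power of $L$ below is at most a small power of $H$. As in Li et al. (2024), we balance the cost of the initial values against the cost of noise.

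### B.1 The Critical Step-Size

Let $H'=H/(16L)$. Let $m$ be the least $n\le K$ with $n\alpha_n\ge H'$, or $\infty$ if there is none. Put $\eta=H'/m$. Then $m\ge H'$, and the step-sizes at counts $n<m$, $n\le K$, sum to at most $H'L=H/16$. If $m$ is finite, then $\alpha_n\ge\eta$ for $n\le m$, and $\alpha_n\le2\eta$ for $m/2\le n<m$.

We will use a *forgetting property*. Take two runs of the update with the same targets and indices, whose starting vectors differ by at most $4K$ in each coordinate. Once the step-sizes sum to $50NL$, the runs stay within $\delta$ of each other, except with probability $\delta$. This follows from Markov's inequality, because the starting value has expected weight $\prod(1-\beta_j)\le e^{-50L}$ in each coordinate.

An *$\eta_1$-window* is a run of $w=\lceil50NL/\eta_1\rceil\le K$ consecutive updates with step-sizes in $[\eta_1,2\eta_1]$. For finite $m$, the counts in $(m/2,5m/8]$ contain $J\ge cH/L^3$ disjoint $\eta$-windows.

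**Lemma 4.** *Let $1/K\le\eta_1\le1$ and $1/(16H)\le\rho_0\le1/16$. In each case below there are $0<\Delta\le\rho\le\rho_0$ with the following property. Every $\eta_1$-window with Bernoulli$(\rho)$ targets, started anywhere in $[0,2K]^N$, ends with $g(Y)\le\rho-\Delta$ with probability at least $q$.*

*(i) $q=1/8$ and $\Delta\gtrsim\min\{\rho_0,\eta_1\}$.*

*(ii) $q=p/8$ and $\Delta\gtrsim\min\{\rho_0,\sqrt{\rho_0\eta_1}\}$.*

We call a window that ends in this way a *success*.

**Proof.** (i) Take $\rho=\min\{\rho_0,1/(2w)\}$ and $\Delta=\rho/2$. With probability at least $1/2$ all targets are zero. Then $g(Y)\le\delta$ by forgetting, except with probability $\delta$.

(ii) If $\rho_0<L^{14}\eta_1$, use (i). Otherwise take $\rho=\rho_0$ and compare with the test process started at $\rho\mathbf 1$. Its weights sum to at least $1/2$, so

$$v_w^2\ge v^2:=N\rho(1-\rho)/(4w).$$

Let $\Delta=v/(2N)$. Then $\rho\ge\Delta\ge cL^{-3/2}\sqrt{\rho\eta_1}\ge cL^{11/2}\eta_1$. Apply Lemma 1 with $b=2\eta_1$ and $t=-2\Delta$. With probability at least $p/7-2\delta\ge p/8$,

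$$g(Y)\le\rho-2\Delta+2\lambda+\delta\le\rho-\Delta .\qquad∎$$

### B.2 Accumulating Underestimates

Let $\bar n=\lfloor K/(6H)\rfloor$. The next lemma adds up underestimates across layers.

**Lemma 5.** *Suppose $B\ge3/4$, $m\le\bar n$, $K^{-2}\le\Delta\le\rho\le1/(16H)$, and $k\in\{1,\dots,H\}$. Let $Y$ have Bernoulli$(\rho)$ targets and start at $2K\mathbf 1$. Assume:*

*(a) The event that $g(Y_n)\le\rho-\Delta$ for some $n\le\bar n$ has a probability $q'$ with $(1-q')^k\le1/(4H)$.*

*(b) If $k>1$, then $g(Y_n)\le\rho+\Delta/(32k)$ for all $n\in[\bar n,K]$, except with probability $2\delta$.*

*Then the worst-case regret is at least $cKH\Delta/k$.*

**Proof.** *The MDP.* Take a ladder with rungs $i=1,\dots,k\lfloor H/k\rfloor$, where rung $i$ is in layer $H+1-i$ and rung 0 is terminal. Rung $i$ belongs to group $j=\lceil i/k\rceil$ and has two actions.

- *Exit* pays $\theta_i$ and terminates.
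- *Climb* pays 1 and terminates with probability $\rho$. Otherwise it pays 0 and moves to rung $i-1$.

Define $c_i(z)=1-(1-\rho)^ie^{z\Delta/8}$, so that always climbing has value $c_i(0)$. We will choose $\theta_i\in[c_i(j+1),\,c_i(j)-\delta]$. This interval lies in $[0,1/16]$ and has length at least $\Delta/16$. The estimate of an exit is nonincreasing and never falls below $\theta_i$.

For $i=1,2,\dots$ in turn, *phase $i$* starts $2\bar n+1$ episodes at rung $i$. The phases use at most $K/2$ episodes.

*The thresholds.* In the phases after phase $i-1$, rungs below $i$ are entered only by climbing from rung $i$. So the successive estimates of that climb, indexed by its count $n\le K$, are determined by the stacks and $\theta_1,\dots,\theta_{i-1}$. By averaging, we can choose each $\theta_i$ in turn so that this sequence meets $[\theta_i,\theta_i+\delta]$ with probability at most $16(K+1)\delta/\Delta$.

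Drive a copy of $Y$ by the stack of each climb. With probability at least $1/2$, all of the following hold:

- no climb sequence meets its interval $[\theta_i,\theta_i+\delta]$;
- each exit has estimate at most $\theta_i+\delta$ after $\bar n$ plays;
- each group has a rung where the event in (a) occurs;
- if $k>1$, the event in (b) occurs at every rung.

We work on this event.

*Levels.* Say that rung $i$ *has level $z$* if $V\le c_i(z)$ there at all times after phase $i$. Rung 0 has level 0. Suppose rung $i-1$ has level $z\ge-1$. Then $0\le c_{i-1}(z)\le1/2$. By monotonicity, the climb at rung $i$ has, after $n$ plays, an estimate at most

$$1-\big(1-c_{i-1}(z)\big)\big(1-g(Y_n)\big).$$

This is at most $c_i(z+4)$ when $g(Y_n)\le\rho-\Delta$. It is at most $c_i(z-\frac1{2k})$ when $g(Y_n)\le\rho+\Delta/(32k)$.

In phase $i$, one action is played at least $\bar n+1$ times.

- If it is the exit, call the rung *closed*. The climb's estimate was then at most $\theta_i+\delta$, hence below $\theta_i$. It is never played again, and the rung has level $j$.
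- If it is the climb, call the rung *open*. For $k>1$, the climb's estimates from count $\bar n$ on are at most $c_i(z-\frac1{2k})$. The exit's estimate was no larger at that count and cannot rise. So the rung has level $z-\frac1{2k}$.

We claim that every group contains a closed rung. Suppose group $j-1$ does, or $j=1$. Take a rung $i$ of group $j$ where the event in (a) occurs. Fewer than $2k$ open rungs separate it from the last closed rung or rung 0, and none do if $k=1$. So rung $i-1$ has level $j-2$. At some count $n\le\bar n$, the climb sequence of rung $i$ is therefore at most $c_i(j+2)<\theta_i$. The climb cannot pass that count, so rung $i$ is closed.

Start all remaining episodes at a closed rung of the last group, $j=\lfloor H/k\rfloor$. Each has regret at least $c_i(0)-c_i(j)\ge cH\Delta/k$. ∎

### B.3 The Lower Bound in Theorem 1

If $B<3/4$, take one state whose first action pays $B$ and whose second pays 1. The first is always chosen, so the regret is at least $K/4$. Assume from now on that $B\ge3/4$.

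**Step 1: the regret is $\gtrsim\min\{K,D/\eta\}$.** Let the start state have $M=\lfloor D/(2H)\rfloor$ actions that begin disjoint deterministic chains of length $H$ with no reward. A last, safe action pays $1/2$ and terminates.

Write $A_n=\sum_{j\le n}\alpha_j$. By induction on $n$, after $n$ passes through a chain, every estimator in its layer $h$ is at least $B(H+1-h-A_n)/H$. Hence the first $m$ targets of the chain's initial action are at least $1/2$.

Let $n=\min\{m,\lceil K/2\rceil\}-1$. For each action at the start state, consider the estimates it would have under the constant target $1/2$. These sequences are nonincreasing and i.i.d. across actions. They are exact for the safe action, and are lower bounds for the others up to count $n$.

Call a chain *lucky* if its sequence at count $n$ is at least that of the safe action. This has probability at least $1/2$. Either the safe action is played at most $n$ times, or every lucky chain is played more than $n$ times. So the expected number of chain episodes is at least $\frac12\min\{K/2,Mm\}$. Each costs $1/2$, and $Mm\gtrsim D/\eta$.

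If $\eta<K^{-2/3}$, this already proves the theorem. So assume $\eta\ge K^{-2/3}$. Then $m\le HK^{2/3}$, which gives $m\le\bar n$ and $Dm\le K/4$.

**Step 2: the regret is $\gtrsim K\min\{1,pHD\}\sqrt\eta$.** Use Lemma 4(ii) with $\eta_1=\eta$ and $\rho_0=1/16$. Take $M=\lfloor D/2\rfloor$ one-step states, each with a Bernoulli$(\rho)$ lottery and a sure reward $\rho-\Delta/2$. Start each episode at the first state whose lottery has been played at most $m$ times, if there is one.

With probability at least $1-(1-p/8)^{MJ}\gtrsim\min\{1,pHD\}$, some lottery's stack contains a success. That lottery is never played beyond the end of the successful window. In this case at most $M(m+1)\le K/2$ episodes play a lottery, and each other episode costs $\Delta/2\gtrsim\sqrt\eta$.

**Step 3: the regret is $\gtrsim K\min\{1,H\eta\}$.** Use Lemma 4(i) with $\eta_1=\eta$ and $\rho_0=1/(16H)$. Since $(7/8)^J\le1/(4H)$, Lemma 5 applies with $k=1$. If $H\eta>1$ the theorem follows, so assume $H\eta\le1$.

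**Step 4: the regret is $\gtrsim K\min\{1,pH\}\sqrt{H\eta}$.** For $p<H^{-3/2}$ this follows from Step 2. Otherwise put

$$k=\Big\lceil\frac{16L}{pJ}\Big\rceil,\qquad\eta'=\frac{\eta}{k^2L^{C_1}},\qquad n_1=\lfloor\bar n/2\rfloor,$$

where $C_1$ is a large absolute constant. Then $k\le H$, $1/k\gtrsim\min\{1,pH\}$ and $\eta'\ge\eta/H^2\ge1/K$. We use Lemma 4(ii) with $\rho_0=1/(16H)$ in two cases.

*Case $\alpha_{n_1}\ge\eta'$.* The first $n_1$ step-sizes fall into at most $2L$ dyadic ranges. One range $[\eta_1,2\eta_1]$, with $\eta_1\ge\eta'$, holds at least $n_1/(2L)$ consecutive counts. These contain at least

$$cK^{1/3}/(HL)^3\ge H^2\ge16L/p$$

disjoint $\eta_1$-windows. Lemma 5, with groups of size one, gives regret $\gtrsim K\sqrt{H\eta'}\gtrsim K\sqrt{H\eta}/k$.

*Case $\alpha_{n_1}<\eta'$.* Take $\eta_1=\eta$, so that $\Delta\gtrsim\sqrt{\eta/H}$. Condition (a) holds because $(1-p/8)^{Jk}\le e^{-2L}$.

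For (b), note that $n\alpha_n\ge H'$ for $n\ge m$. This is our only use of the monotonicity of $n\alpha_n$. The step-sizes in $(n_1,\bar n]$ therefore sum to at least $H'/2\ge50NL$. By forgetting, from count $\bar n$ on, $Y$ is within $\delta$ of the test process started from $\rho\mathbf 1$ at count $n_1$. By Lemma 1(i), that process deviates from $\rho$ by

$$\lesssim\sqrt{\rho\eta'}+\eta'\lesssim\sqrt{\eta'/H}.$$

For large $C_1$ this deviation is below $\Delta/(64k)$, so (b) holds. Lemma 5 again gives regret $\gtrsim K\sqrt{H\eta}/k$.

Together, the four steps bound the worst-case regret below, up to a power of $L$, by

$$\max\{D/\eta,\ KH\eta,\ \kappa K\sqrt\eta\}\ \ge\ \max\{\sqrt{HDK},\ (\kappa^2DK^2)^{1/3}\}.$$

The inequality takes weighted geometric means that eliminate $\eta$. ∎

### B.4 The Lower Bound in Theorem 2

If $B>1/4$, take one state whose first action pays 0 and is never sampled, and whose second pays $1/4$. The first is returned, and the loss is $1/4$. Assume from now on that $B\le1/4$.

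**Step 1: the loss is $\gtrsim\min\{1,\Lambda/(\eta K)\}$.** The only action at $s_1$ leads to a decision state with probability $\varepsilon$, and otherwise terminates. At the decision state, the first action pays $1/2$ and terminates. The second enters a deterministic chain in layers $3,\dots,H$, whose last action pays 1. All other rewards are zero.

Give each of the $H$ pairs after $s_1$ the mass $\nu_0=\min\{1/(2H),m/(2K)\}$, and give the rest to $s_1$. Take

$$\varepsilon=\min\{1,\Lambda\nu_0/(2H)\}=\min\{1,\Lambda m/(4HK)\}.$$

The coverage is at most $2+H\varepsilon/\nu_0\le\Lambda$.

By Chernoff bounds, the following holds with probability at least $7/8$. Each chain pair is sampled fewer than $m$ times in total, and at least $\nu_0t/2$ times by each time $t$ with $\nu_0t\ge2H'$. On this event, a chain update at time $t$ has step-size at most $\bar\alpha_t=\min\{1,2H'/(\nu_0t)\}$.

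Let $z_h$ be the positive part of the excess over $B$ of the largest estimator in chain layer $h$, and let $z_{H+1}=1$. An update in layer $h$ at time $t$ raises $z_h$ by at most $\bar\alpha_tz_{h+1}$. So at all times,

$$z_3\le\sum_{t_H<\dots<t_3}\ \prod_{h=3}^H\bar\alpha_{t_h}1\{\text{layer }h\text{ is sampled at time }t_h\}.$$

Since $\nu_0\sum_t\bar\alpha_t\le H/8\le(H-2)/6$, the right side has expectation at most $(e/6)^{H-2}$. Hence, with probability at least $3/4$, all targets of the second action are at most $1/2$.

Its record is then at most the record it would have under the constant target $1/2$. The latter is exchangeable with the record of the first action. So the first action is returned with probability at least $1/4$, and the loss is at least $\varepsilon/8$.

If $\eta<K^{-2/3}$, this proves the theorem. So assume $\eta\ge K^{-2/3}$, which gives $Dm\le K/4$.

**Step 2: accumulating overestimates.** Let $1\le\ell\le H$. Apply either part of Lemma 4 to $\check g$, with $\eta_1=\eta$ and $\rho_0=1/(16\ell)$. Take rungs $1,\dots,\ell$, with rung $\ell$ as the start state.

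Rung $i$ has an exit paying $\theta_i=(1-\rho+\Delta/2)^i$, and $M=\lfloor D/(2\ell)\rfloor$ risky actions. A risky action fails with probability $\rho$, and then terminates with no reward. Otherwise it moves to rung $i-1$ with no reward or, from rung 1, terminates with reward $\theta_0=1$.

Exiting is optimal. Give each pair the mass $3m/(4K)$, and add the remaining mass to the exit of the start state. The coverage is at most 2.

By Chernoff bounds and forgetting, the following hold except with probability $2D\delta$:

- after $\lfloor K/3\rfloor$ samples, every exit has estimate at least $\theta_i-\delta$;
- at that time, every risky action has count at most $m/2$;
- the final count of every risky action lies in $[5m/8,m)$.

On this event, the targets of a risky action at rung $i$ during its $J$ windows are at least $(\theta_{i-1}-\delta)(1-X_j)$, where $X_j$ indicates failure. In each window, let $Y$ start at $\mathbf 1$ and have targets $X_j$. The risky action's estimate is at least $(\theta_{i-1}-\delta)(1-\check g(Y))$. A success makes this larger than $\theta_i$, whereas the exit's record is at most $\theta_i$.

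If every rung has a success, then $\hat\pi$ never exits, and it loses $\theta_\ell-(1-\rho)^\ell\ge\ell\Delta/4$. The windows are independent, so the loss is at least

$$\big[(1-e^{-qMJ})^\ell-2D\delta\big]\,\ell\Delta/4 .\tag{7}$$

**Step 3: choosing $\ell$.** Lemma 4(i) with $\ell=H$ makes (7) $\gtrsim\min\{1,H\eta\}$. So we may assume $H\eta\le1$.

Now use Lemma 4(ii), where $q=(1-p)/8$ and $\ell\Delta\gtrsim\sqrt{\ell\eta}$. Put $y=qDJ/(8L)\gtrsim x$.

- If $y\ge1$, take $\ell=\min\{H,\lfloor y\rfloor\}$. Then $qMJ\ge2L$, and the bracket in (7) is at least $1/2$.
- If $y<1$, take $\ell=1$. The bracket is at least $y/4$.

In both cases (7) is $\gtrsim\kappa\sqrt\eta$. The worst-case loss is therefore

$$\gtrsim\min\big\{1,\ \max\{\Lambda/(\eta K),\ H\eta,\ \kappa\sqrt\eta\}\big\}.$$

Weighted geometric means complete the proof. ∎

## C The Proof of Proposition 1

(i) In Appendix B.3, the case $B<3/4$ and Step 1 use a fixed start state. So does Step 2 with $M=1$, where the two parts of Lemma 4 give regrets $\gtrsim K\eta$ and $\gtrsim pK\sqrt\eta$. Take geometric means with $D/\eta$.

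(ii) In Appendix B.4, the case $B>1/4$ and Step 1 apply equally to final estimates. In Step 2, take $\ell=M=1$ and use the last window of updates of the risky action. Its position is independent of the stack. The two parts of Lemma 4 give losses $\gtrsim\eta$ and $\gtrsim(1-p)\sqrt\eta$. Take geometric means with $\Lambda/(\eta K)$.

(iii) Suppose $B<3/4$. Take $H$ states in a row. At each, the first action pays $B$ and terminates. The second moves on with no reward, except that it pays 1 at the last state. All estimates equal $B$ until that reward is found, and until then each episode finds it with probability at most $2^{-H}$. The regret is at least $K/8$.

Now let $B\ge3/4$ and $n=\lceil K^{2/3}\rceil$. If the exploration rates sum to at least $n/100$, one state with rewards 0 and 1 gives regret at least $n/200$. Otherwise, with probability at least $0.96$, fewer than $n/4$ episodes explore at the start state.

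If $m>n$, use Step 1 of Appendix B.3 with one chain and this $n$. While a lucky chain has count at most $n$, the safe action can pass count $n$ only by exploration. So the chain is played at least $n$ times with probability at least $0.46$.

If $m\le n$, let $d=1/(100\sqrt n)$. Take one state with a Bernoulli$(\frac12+2d)$ lottery and a sure reward $\frac12+d$. Let $Y$ start at $\frac12\mathbf 1$ and use the lottery's stack.

Under fair coins, $Y_j-\frac12\mathbf 1$ is symmetric, so the hypothesis on $g$ gives $\Pr(g(Y_j)\le\frac12)\ge\frac12$. With probability at least $1/3$, this inequality then holds for at least $n/4$ of the counts $j\in[n,2n)$. By Pinsker's inequality, changing to the true coins lowers this probability by at most $0.04$.

By forgetting, the lottery's estimate at those counts is at most $\frac12+\delta<\frac12+d$, so only exploration can pass them. With probability at least $1/5$, the lottery is thus played fewer than $2n$ times. The regret is at least $(K-2n)d/5\ge cK^{2/3}$. ∎
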